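# How large an inner dimension does global optimality require in dictionary learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning with norm regularizers on both factors is equivalent to a convex problem once the inner dimension $k$ is large enough. Le and White conjectured that alternating minimization from a random start solves such problems globally, and left the required $k$ open. We show that it can be doubly exponential in the size of the data. We construct $n\times n$ problems, with a quadratic loss and a nearly Euclidean norm, whose optimum has a closed form with $O(\sqrt n)$ atoms. Unless $k\ge \exp(\exp(c\sqrt n))$, alternating minimization with high probability never comes within a prescribed constant factor of this optimum. We then prove that the conjecture does hold eventually. For all standard losses and norms, the inexact algorithm converges to a global minimum with probability $1-Ce^{-ck}$. For semialgebraic problems, a triply exponential $k$ suffices for any prescribed accuracy. The form of the objective matters: the constrained form, which has the same optimum, needs only a singly exponential $k$.

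## 1 Introduction

A dictionary learning model (DLM) fits a $d\times T$ matrix by a product $DH$ with inner dimension $k$. Norms on the columns of $D$ and the rows of $H$ encode structure such as low rank, sparsity or hierarchy. The objective is not convex, and it is usually optimized by updating the two factors in turn.

When $k\ge dT$, the two norms induce a convex regularizer on the product (Bach et al., 2008; Haeffele and Vidal, 2017). That regularizer is rarely computable. Le and White (2016) proposed that its existence alone is enough, and made a conjecture that we paraphrase as follows.

> If a DLM has an induced convex form, then alternating minimization started from random full-rank factors finds a global minimum.

They identified two main gaps in their evidence: the theory excluded nonsmooth norms, and it did not say how large $k$ must be.

There are two natural guesses for $k$. The optimistic one is $dT$, where the convex form appears. The pessimistic one is $e^{O(d)}$, where the initial dictionary already approximates every possible column. Our main result is that even the pessimistic guess is too small.

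1. **A doubly exponential $k$ can be necessary** (Theorem 1). This holds for exact and inexact updates, with small or large step sizes, and for approximation within any constant factor.
2. **A doubly exponential $k$ is sufficient for runs of polynomial length** (Theorem 2). This holds for arbitrary norms.
3. **The conjecture is true for large $k$** (Theorem 3). This covers the inexact algorithm with $\ell_1$, elastic-net and other nonsmooth norms. For semialgebraic problems we obtain a triply exponential bound that is uniform over the data.

The lower and upper bounds reflect one mechanism. After $t$ iterations, the atoms that can still learn a new feature may carry mass as small as $e^{-Ct}$. Regrowing that mass takes a multiple of $t$ iterations, during which the atoms available for the next feature are depleted in turn. The time then grows geometrically with the number of features, and $k$ must be exponential in that time.

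Section 2 defines the models and algorithms. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 compares forms of the objective. We discuss related work in Section 6 and limitations in Section 7.

## 2 Dictionary learning models

### 2.1 The objective and its induced form

Let $W=(D,H)$ with $D\in\mathbb R^{d\times k}$ and $H\in\mathbb R^{k\times T}$. An *atom* is a pair $w=(u,v)=(D_{:i},H_{i:}^\top)$, and $\sum_w$ denotes a sum over the $k$ atoms. We write $|\cdot|$ for the Euclidean or Frobenius norm. Given norms $\|\cdot\|_c,\|\cdot\|_r$ and $\alpha>0$, the *summed form* of the objective is

$$
F(W)=L(DH)+\sum_w\big(\phi(u)+\psi(v)\big),\qquad \phi=\tfrac\alpha2\|\cdot\|_c^2,\quad \psi=\tfrac\alpha2\|\cdot\|_r^2 .
$$

The loss $L$ is nonnegative and convex, with a $\beta$-Lipschitz gradient. Let $F^*$ be the infimum of $F$ over all inner dimensions. It is attained for every $k\ge dT$, and it equals the optimum of the induced convex problem (Haeffele and Vidal, 2017, Proposition 2).

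### 2.2 Variants of alternating minimization

A *sweep* consists of two half-steps. The first updates $D$ with step size $\eta$, and the second updates $H$ with step size $\eta'$. Every atom satisfies

$$
\frac{u-u^+}{\eta}+Gv\in\partial\phi(u^+),\qquad \frac{v-v^+}{\eta'}+G'^\top u^+\in\partial\psi(v^+). \tag{1}
$$

For finite $\eta$, the first inclusion says $u^+=\operatorname{prox}_{\eta\phi}(u+\eta Gv)$. We consider three variants.

- The **inexact** variant takes one proximal gradient step in each factor, so $G=-\nabla L(DH)$ and $G'=-\nabla L(D^+H)$. Le and White recommend single steps of this kind.
- The **proximal** variant minimizes $F+|D^+-D|^2/2\eta$ over $D^+$, and then does the same for $H$. Here $G=-\nabla L(D^+H)$ and $G'=-\nabla L(D^+H^+)$.
- The **exact** variant is the proximal variant with $\eta=\eta'=\infty$.

We write $W_t$ for the iterate after $t$ sweeps. The entries of $W_0$ are independent $N(0,\sigma^2/k)$. Both initial factors have full rank almost surely, and the scaling keeps the initial objective bounded as $k$ grows.

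## 3 A doubly exponential inner dimension can be necessary

In this section we construct the hard problems. We first follow a single atom and then the whole dictionary.

### 3.1 An objective with nested groups

Fix an integer $K\ge1$ and an even integer $m\ge2$. Put

$$
\bar g=20K+2,\qquad \Lambda=4K\bar g,\qquad b=80K\Lambda m+1,\qquad d=T=n=mb .
$$

Thus $m=\Theta(\sqrt n)$ for fixed $K$. Split $u\in\mathbb R^n$ into blocks $u_1,\dots,u_m\in\mathbb R^b$, and write $u_{\ge j}$ and $u_{>j}$ for its tails. We take $\alpha=1$ and use the same norm on both factors:

$$
\|u\|=\sum_{j=1}^m a_j|u_{\ge j}|,\qquad a_1=1,\qquad a_j=\frac1{2K}\max\Big(\frac1{j^2},\frac1m\Big)\quad(j\ge2).
$$

This is a nested group norm, as used in hierarchical sparse coding (Zhao et al., 2009; Jenatton et al., 2011). It satisfies $|u|\le\|u\|\le(1+1/K)|u|$.

The loss is a squared error on the traces of the diagonal blocks:

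$$
L(DH)=\frac12\sum_{j=1}^m(z_j-x_j)^2,\qquad z_j=\sum_w\langle u_j,v_j\rangle,\qquad x_j=20K+\frac{m-j}{m}.
$$

Its negative gradient is block diagonal, with blocks $g_jI_b$, where $g_j=x_j-z_j$.

The optimum has a closed form. Let $A_j=a_1+\dots+a_j\le2$. The triangle inequality gives $\|u\|^2\ge\sum_jA_j^2|u_j|^2$, with equality when $u$ is supported on one block. The regularizer is therefore at least $\sum_jA_j^2|z_j|$, with equality for a suitable choice of one atom per block. So the optimum is the soft threshold $z_j=x_j-A_j^2$, it uses $m$ atoms, and

$$
F^*\le 4m(20K+1). \tag{2}
$$

### 3.2 Theoretical result for a single atom

We allow any step sizes in $(0,\infty]$, including adaptive ones, provided the two steps within each sweep differ by a factor of at most $K$. For a step $\eta$, put $\lambda=\eta/(1+\eta)\in(0,1]$. Let $\lambda_t$ be the smaller of the two values in sweep $t$, so that both lie in $[\lambda_t,K\lambda_t]$. We measure time by $\tau_t=\sum_{s<t}\lambda_s$.

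Consider a half-step for $u$; the case of $v$ is identical. Write $T_j=|u^+_{\ge j}|$. If $T_j>0$, then block $j$ of every element of $\partial\phi(u^+)$ equals $\omega_ju_j^+$, where

$$
\omega_j=\|u^+\|\sum_{i\le j}\frac{a_i}{T_i}\ge1 .
$$

Set $s_j=1/(1-\lambda+\lambda\omega_j)$ if $T_j>0$, and $s_j=0$ otherwise. Then (1) gives

$$
u_j^+=s_j\big((1-\lambda)u_j+\lambda g_jv_j\big),\qquad 1\ge s_1\ge\dots\ge s_m\ge0. \tag{3}
$$

Suppose $s_{j+1}>0$. We have $\omega_{j+1}-\omega_j=a_{j+1}\|u^+\|/T_{j+1}$ and $1-\lambda+\lambda\omega_j\le\omega_j\le2\|u^+\|/T_j$. Hence

$$
\frac{s_j}{s_{j+1}}\ \ge\ 1+\frac{\lambda a_{j+1}}2\,\frac{T_j}{T_{j+1}}\ \ge\ 1+\frac{\lambda a_{j+1}}4\Big(1+\frac{|u_j^+|}{|u^+_{>j}|}\Big). \tag{4}
$$

By (3), a tail $w_{>j}=(u_{>j},v_{>j})$ that becomes zero stays zero. We show that it does become zero unless block $j$ starts out unusually small. For an atom with initial value $(u^0,v^0)$ and for $j<m$, let $\kappa_j$ be the distance from the origin to the segment $[u^0_j,v^0_j]$, and put

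$$
r_j=\max\big(|u^0_{>j}|,|v^0_{>j}|\big)/\kappa_j .
$$

Almost surely $0<r_j<\infty$.

**Proposition 1 (Extinction of the tail).** *Suppose that $0<g_l\le g_j$ for all $l>j$ in every half-step of the first $t$ sweeps. If $a_{j+1}\tau_t\ge5\log(1+r_j)$, then $w_{>j}=0$ from iterate $t$ onward.*

*Proof.* Write $a=a_{j+1}$ and $r=r_j$. We track four nonnegative numbers $p,q,\bar p,\bar q$, all initially $1$. In a half-step for $u$, set

$$
p^+=s_j\big((1-\lambda)p+\lambda g_jq\big),\qquad \bar p^+=s_{j+1}\big((1-\lambda)\bar p+\lambda g_j\bar q\big).
$$

In a half-step for $v$, update $q$ and $\bar q$ symmetrically.

By (3), $u_j$ is a nonnegative combination of $u^0_j$ and $v^0_j$ whose coefficients sum to $p$. The same holds for $v_j$ and $q$. Applying the triangle inequality to the tails, we obtain

$$
|u_j|\ge\kappa_jp,\qquad |v_j|\ge\kappa_jq,\qquad |u_{>j}|\le r\kappa_j\bar p,\qquad |v_{>j}|\le r\kappa_j\bar q. \tag{5}
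$$

Define

$$
\Pi_i=\prod_{s<i}\Big(1+\frac{a\lambda_s}4\Big),\qquad \rho_i=\max\Big(0,\ \frac{1+1/r}{\Pi_i}-\frac1r\Big).
$$

We claim that $\bar p\le\rho_ip$ and $\bar q\le\rho_iq$ after $i\le t$ sweeps. This holds for $i=0$.

Assume it holds for some $i<t$, and update $u$. If $\bar p^+=0$, then $\bar p^+\le\rho_{i+1}p^+$ trivially. Otherwise $s_{j+1}$, $\rho_i$ and $p^+$ are positive, and $P=\bar p^+/p^+$ satisfies $Ps_j/s_{j+1}\le\rho_i$. By (5), $|u_j^+|/|u^+_{>j}|\ge1/(rP)$. So (4) gives

$$
\rho_i\ge P+\frac{a\lambda_i}4\Big(P+\frac1r\Big).
$$

Adding $1/r$ to both sides shows that $P\le\rho_{i+1}$. Since $\rho_{i+1}\le\rho_i$, the same argument applies to the update of $v$. This proves the claim.

Finally, $\log(1+y)\ge4y/5$ on $[0,1/4]$, so $\Pi_t\ge e^{a\tau_t/5}\ge1+r$. Thus $\rho_t=0$, and (5) gives $w_{>j}=0$. ∎

### 3.3 Theoretical result for the whole dictionary

**Theorem 1 (Doubly exponential inner dimension).** *For every $K$ there is a constant $C$ with the following property. Consider the problem of Section 3.1, with any even $m\ge 2$, any $0<\sigma\le n^{-C}$ and any $k$. With probability at least $1-2/n$ over $W_0$, the following hold simultaneously for all three variants and all step sizes allowed in Section 3.2.*

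1. *$F(W_t)\ge KF^*$ for all $t\le2^{m/2}$.*
2. *If $k\le\exp(2^{m/2})$, then $F(W_t)\ge KF^*$ for all $t$.*

*Proof.* Let $S_j(t)=\sum_w|w_{\ge j}|^2$ be the mass of blocks $j,\dots,m$ at iterate $t$. Put

$$
\mu=\frac{e^{-\Lambda}}{4m\bar g},\qquad \theta_j=2^j\cdot23K\log(36n).
$$

**Step 1: blocks of small mass have ordered gradients.** Suppose blocks $j,\dots,m$ have total mass at most $1/(4m\bar g)$ before a half-step, and let $l\ge j$. By (3), both before and after the half-step,

$$
|z_l|\le\frac{1+|g_l|}{4m\bar g},
$$

where $g_l$ is the value used in that half-step. In every variant, $|g_l-x_l|$ therefore obeys the same bound. It follows that $1+|g_l|\le2(1+x_l)\le2\bar g$, and then that $|g_l-x_l|\le1/(2m)$. Consecutive targets differ by $1/m$, so

$$
\bar g\ge g_j\ge g_{j+1}\ge\dots\ge g_m>0. \tag{6}
$$

By (3), the half-step multiplies each $|w_{\ge j}|^2$ by at most $(1+\lambda\bar g)^2\le e^{\Lambda\lambda_t/2}$.

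Consequently, if $S_j(t)\le\mu$, then (6) holds in both halves of sweep $t$. That sweep multiplies each $|w_{\ge j}|^2$ by at most $e^{\Lambda\lambda_t}$.

**Step 2: the event.** For $1\le j<m$, call an atom *$j$-exceptional* if

$$
\log(1+r_j)>y_j:=a_{j+1}\theta_j/5 .
$$

Since $2^j/(j+1)^2\ge4/9$, we have $y_j\ge\log(36n)$. Since $a_{j+1}\ge1/(2Km)$, we have $(b-1)y_j/2\ge4\Lambda\theta_j$. Lemma 1 in Appendix A then gives

$$
\Pr(\text{a given atom is $j$-exceptional})\le e^{-4\Lambda\theta_j}. \tag{7}
$$

Let $E_j$ be the sum of $|w^0|^2$ over the $j$-exceptional atoms. By Cauchy–Schwarz, $\mathbb E E_j\le3n\sigma^2e^{-2\Lambda\theta_j}$. Also $\mathbb E S_1(0)=2n\sigma^2$. By Markov's inequality, the event

$$
S_1(0)\le\mu e^{-\Lambda\theta_1},\qquad E_j\le\mu e^{-\Lambda\theta_{j+1}}\quad(1\le j<m) \tag{8}
$$

fails with probability at most $n\sigma^2(2e^{\Lambda\theta_1}+3m)/\mu$. This is $\sigma^2$ times a quantity polynomial in $n$, so it is at most $1/n$ for a suitable $C$. Assume (8) from now on.

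**Step 3: each block doubles the waiting time.** We prove by induction on $j$ that

$$
S_j(t)\le\mu\quad\text{whenever }\tau_t\le\theta_j. \tag{9}
$$

For $j=1$, Step 1 and induction on $t$ give $S_1(t)\le e^{\Lambda\tau_t}S_1(0)\le\mu$.

Assume (9) for some $j<m$. While $\tau_t\le\theta_j$, we have $S_{j+1}(t)\le S_j(t)\le\mu$. Let $t_j$ be the first index with $\tau_{t_j}>\theta_j$; if there is none, we are done.

By Step 1, (6) holds throughout the first $t_j$ sweeps. Proposition 1 shows that, from iterate $t_j$ onward, only $j$-exceptional atoms can have $w_{>j}\ne0$.

Now let $t\ge t_j$ with $\tau_t\le\theta_{j+1}$, and suppose $S_{j+1}\le\mu$ at all earlier iterates. Step 1 with index $j+1$ bounds the growth of each surviving tail since initialization. Hence

$$
S_{j+1}(t)\le e^{\Lambda\tau_t}E_j\le\mu .
$$

This proves (9) for $j+1$.

**Step 4: conclusion.** Let $J=m/2$. Whenever $S_{J+1}(t)\le\mu$, we have $|z_l|\le1$ for all $l>J$. By (2),

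$$
F(W_t)\ge\frac m4(20K-1)^2\ge4Km(20K+1)\ge KF^* .
$$

Part 1 follows from (9), because $\tau_t\le t\le2^J\le\theta_J$.

If $k\le\exp(2^J)$, then by (7) a $J$-exceptional atom exists with probability at most $ke^{-4\Lambda\theta_J}\le1/n$. If there is none, then $S_{J+1}(t)\le\mu$ before $t_J$, and $S_{J+1}(t)=0$ from $t_J$ onward. This proves part 2. ∎

**Remark.** Only the ratio of the initial scale to the data scale matters. Multiplying $W$ by $c$, the targets and $\alpha$ by $c^2$, and the step sizes by $c^{-2}$ maps runs to runs. The theorem therefore also holds with $\sigma=1$ and polynomially bounded data.

The proof also covers simultaneous proximal gradient updates of $D$ and $H$. In Proposition 1, one uses the old $p,\bar p$ when updating $q,\bar q$.

## 4 A sufficiently large inner dimension gives global minima

We now show that the failure in Theorem 1 disappears as $k$ grows, and we bound how far $k$ must grow.

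Let $F_0$ be the supremum of $F(W)$ subject to $|W|^2\le2(d+T)\sigma^2$. Let $R$ be the supremum of $|W|$ subject to $F(W)\le F_0$. Both suprema are taken over all inner dimensions, and both are finite.

**Assumption 1.** The algorithm is the inexact or proximal variant, with a constant step size $\eta=\eta'<\infty$. For the inexact variant, $\eta\le1/(\beta R^2)$.

Let $B\ge2$ be any number such that

- $d,T,\beta,L(0)\le B$;
- $\sigma$ and $\eta$ lie in $[1/B,B]$;
- $\phi$ and $\psi$ take values in $[1/B,B]$ on the Euclidean unit spheres.

Since $|\nabla L|^2\le2\beta L$, we have $F_0,R\le B^{O(1)}$. All exponents written $O(1)$ are absolute constants. We write $\Delta_t=|W_{t+1}-W_t|$.

### 4.1 Theoretical result for a single atom

Define

$$
V_G(u,v)=\phi(u)+\psi(v)-u^\top Gv .
$$

When $G=-\nabla L(DH)$, adding a small multiple of an atom with $V_G<0$ lowers the objective. We need such an atom to keep growing while both its direction and $G$ change. For $\rho\in[1,2]$, put

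$$
Q_{\rho,G}(u,v)=V_G(u,v)+(\rho-1)\Big(\phi(u)+\frac{|u|^2+|v|^2/\rho}{2\eta}\Big).
$$

**Proposition 2 (Growth under a slowly changing gradient).** *Let $0<\delta\le1/2$ and $Q_{1+2\delta,G_0}(w)\le-\delta$. Apply $s$ sweeps of (1) to $w$, using arbitrary matrices $G_1,\dots,G_{2s}$ with $\sum_{i=1}^{2s}|G_i-G_{i-1}|\le\delta/(2\eta)$. The result $w'$ satisfies*

$$
|G_{2s}|\,|w'|^2\ge2\delta(1+\delta)^{2s}.
$$

*Proof.* Let $Q'$ be $Q$ with the roles of $(u,\phi)$ and $(v,\psi)$ exchanged. Comparing the proximal point $u^+$ with the competitor $\rho u$ gives

$$
\phi(u^+)-u^{+\top}Gv+\frac{|u^+-u|^2}{2\eta}\le\rho^2\phi(u)-\rho\,u^\top Gv+\frac{(\rho-1)^2|u|^2}{2\eta}.
$$

Expanding $|u^+-\rho u|^2/\rho\ge0$ gives

$$
\frac{\rho-1}{\rho}|u^+|^2-|u^+-u|^2\le(\rho-1)|u|^2 .
$$

Add $1/(2\eta)$ times the second inequality to the first, and add $\rho\psi(v)+(\rho-1)|v|^2/2\eta$ to both sides. The result is

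$$
Q'_{\rho,G}(u^+,v)\le\rho\,Q_{\rho,G}(u,v).
$$

By symmetry, a half-step for $v$ gives $Q_{\rho,G}(u,v^+)\le\rho\,Q'_{\rho,G}(u,v)$.

For $\rho\in[1,2]$, the derivatives of $Q$ and $Q'$ in $\rho$ are at least $|u||v|/(2\eta)$. Replacing $G_{i-1}$ by $G_i$ increases either function by at most $|G_i-G_{i-1}||u||v|$. We cancel this increase by lowering $\rho$ by $2\eta|G_i-G_{i-1}|$ before half-step $i$.

Starting from $1+2\delta$, the parameter $\rho$ stays at least $1+\delta$. The final value of $Q$ is therefore at most $-\delta(1+\delta)^{2s}$. It is also at least $-|G_{2s}||w'|^2/2$. ∎

### 4.2 Theoretical result for arbitrary norms

**Theorem 2 (Inner dimension in terms of path length).** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $\ell\ge1$ and $t_\ell=\lceil\exp(\ell B^C)\rceil$. With probability at least $1-\exp(t_\ell-ke^{-t_\ell})$, we have $F(W_0)\le F_0$, and*

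$$
F(W_{t_\ell})\le F^*+1/B\qquad\text{or}\qquad\sum_{t<t_\ell}\Delta_t>\ell .
$$

*Proof.* By a chi-squared tail bound, $|W_0|^2\le2(d+T)\sigma^2$ except with probability $e^{-k/8}$. Assume this holds.

**Step 1: basic estimates.** Each half-step lowers $F$ by at least its squared length divided by $2\eta$. For the proximal variant this follows from the definition. For the inexact variant it is the usual descent inequality, since the gradient of the loss in either factor is $\beta R^2$-Lipschitz. By induction, all iterates, including intermediate ones, have norm at most $R$.

With $G=-\nabla L(DH)$, an element of $\partial F(W)$ consists of one vector from

$$
\partial V_G(w)=(\partial\phi(u)-Gv)\times(\partial\psi(v)-G^\top u)
$$

for each atom. Let $|\partial F|(W)$ be the least norm of such an element. Using the subgradients supplied by (1), we get

$$
F(W_t)-F(W_{t+1})\ge\frac{\Delta_t^2}{2\eta},\qquad |\partial F|(W_{t+1})\le M\Delta_t \tag{10}
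$$

for some $M=B^{O(1)}$. We enlarge $M$ several times below, keeping this form. In particular, all matrices used by the run have norm at most $M$.

Fix the matrices used by the run. Each sweep then applies one positively homogeneous, $M$-Lipschitz map to every atom. A half-step can be solved backward:

$$
u=u^++\eta\xi-\eta Gv,\qquad \xi\in\partial\phi(u^+),\quad |\xi|\le2B|u^+| .
$$

So the sweep map is onto $\mathbb R^{d+T}$, and it shrinks no vector by more than a factor $M$. Let $\Phi_t$ be the composition of the first $t$ sweep maps.

**Step 2: a suboptimal flat point has a useful direction.** Call $t\ge1$ *flat* if $|\partial F|(W_t)\le1/(BR)$. By (10), at most $B^{O(1)}$ indices are not flat.

Let $t$ be flat, with $F(W_t)>F^*+1/B$. Put $G=-\nabla L(D_tH_t)$, and let $W^*$ attain $F^*$. Convexity of $L$ gives

$$
F(W_t)-F^*\le\sum_{w\in W_t}V_G(w)-\sum_{w\in W^*}V_G(w).
$$

By Euler's identity, the first sum equals $\frac12\langle\Xi,W_t\rangle$ for every $\Xi\in\partial F(W_t)$. It is therefore at most $1/(2B)$. Since $|W^*|\le R$, some unit vector $w^*$ has $V_G(w^*)\le-1/(2BR^2)$.

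The function $Q_{\rho,G}(w)$ is $B^{O(1)}$-Lipschitz in $(\rho,w)$ for $|w|\le2$, and $Q_{1,G}=V_G$. Hence there is $\delta=B^{-O(1)}$ such that

$$
Q_{1+2\delta,G}(w)\le-\delta\quad\text{whenever }|w-w^*|\le\delta. \tag{11}
$$

Enlarge $M$ so that $1/M\le\delta$ and $2\beta R/M\le\delta/(2\eta)$.

**Step 3: some atoms point in that direction.** Put

$$
\varepsilon_t=M^{-2t-1},\qquad N_t=(5/\varepsilon_t)^{d+T}.
$$

Say that $W_0$ is *$t$-spread* if, for every unit vector $e$, the initial atoms with $\big|w/|w|-e\big|\le\varepsilon_t$ have total squared norm at least $\sigma^2/(4N_t)$. Suppose it is.

Choose $y$ with $\Phi_t(y)=w^*$, so that $0<|y|\le M^t$, and take $e=y/|y|$. Each of the corresponding atoms, rescaled to length $|y|$, lies within $M^{-t-1}$ of $y$. Its image under $\Phi_t$ lies within $1/M$ of $w^*$, and so satisfies (11).

Suppose the run travels at most $1/M$ during the next $s$ sweeps. Its gradient matrices then have total variation at most $2\beta R/M$. Apply Proposition 2, undo the rescaling, and sum over these atoms:

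$$
R^2\ \ge\ |W_{t+s}|^2\ \ge\ \frac{\sigma^2}{4N_t}\cdot M^{-2t}\cdot\frac{2\delta}{M}(1+\delta)^{2s}.
$$

This forces $s\le B^{O(1)}t$.

**Step 4: iteration.** Every index is followed by a flat one within $B^{O(1)}$ sweeps. Steps 2 and 3 thus give an integer $A=B^{O(1)}$ with the following property. If $t\ge1$, $F(W_{At})>F^*+1/B$, and $W_0$ is $t'$-spread for all $1\le t'\le At$, then the run travels more than $1/M$ between iterates $t$ and $At$.

Put $t_*=A^{\lceil M\ell\rceil}$, and apply this for $t=1,A,A^2,\dots$. If $W_0$ is $t$-spread for all $1\le t\le t_*$, then by iterate $t_*$ the run has reached $F^*+1/B$ or traveled more than $\ell$.

By Lemma 2 in Appendix A, the total failure probability is at most

$$
e^{-k/8}+t_*N_{t_*}\exp\big(-k/(16N_{t_*})\big).
$$

For large $C$ we have $t_\ell\ge t_*$ and $e^{t_\ell}\ge16t_*N_{t_*}$, which gives the stated bound. ∎

### 4.3 Theoretical result for standard losses and norms

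It remains to bound the path length independently of $k$. This is possible when $L,\phi,\psi$ are definable in a common o-minimal structure (van den Dries and Miller, 1996). The condition holds for the squared, masked, Huber and logistic losses. It also holds for the $\ell_q$, elastic-net and group norms, and for maxima of such norms.

A semialgebraic function has *description size at most $B$* if its graph is a projection of a set given by a Boolean combination of at most $B$ polynomial inequalities, of degree at most $B$, in at most $B$ variables. The elastic net and the problem of Section 3.1 have description size polynomial in $d$ and $T$.

**Theorem 3 (Global optimality).** *Suppose Assumption 1 holds and $L,\phi,\psi$ are definable.*

1. *There are $C,c>0$, depending on the problem, $\sigma$ and $\eta$ but not on $k$, such that with probability at least $1-Ce^{-ck}$ the iterates converge to a point with value $F^*$.*
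2. *Suppose $L,\phi,\psi$ have description size at most $B$. There is an absolute constant $C'$ such that, if $k\ge\exp\exp\exp(B^{C'})$, then $\lim_tF(W_t)\le F^*+1/B$ with probability at least $1-e^{-\sqrt k}$.*

*Proof.* Lemma 3 in Appendix B provides $\ell\ge1$ and $\gamma>0$, both independent of $k$, with two properties. Every run with $F(W_0)\le F_0$ has length at most $\ell$. No stationary point with $F\le F_0$ has value in $(F^*,F^*+\gamma)$.

For part 1, enlarge $B$ so that $1/B<\gamma$, and apply Theorem 2. The second alternative is impossible, so the objective falls below $F^*+\gamma$. The iterates converge because their length is finite. The limit is stationary by (10), so its value is $F^*$.

For part 2, Lemma 3 gives $\ell\le\exp(B^{O(1)})$. Hence $k\ge e^{3t_\ell}$ for large $C'$. The failure probability in Theorem 2 is then at most $\exp(k^{1/3}-k^{2/3})\le e^{-\sqrt k}$. ∎

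The problem of Section 3.1, with $\sigma=n^{-C}$ and an inverse-polynomial step size, has $B=n^{O(1)}$ for fixed $K$. So the bound in part 2 cannot be lowered below $\exp\exp(B^{c})$, for some $c>0$.

**Remark.** Theorem 3 is false for the exact variant, even with Euclidean norms. Take $d=T=2$, $\alpha=1/8$, and the entrywise Huber loss with threshold $1$ and target

$$
X=c\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad c=5+128\sigma^2 .
$$

With probability at least $1-e^{-k/8}$ we have $|H_0|^2\le8\sigma^2$. The first update is $D^+=8GH_0^\top$ with $|G|\le2$, so $|D^+H_0|\le128\sigma^2$. Every residual then exceeds $1$, so $G$ is the all-ones matrix and $D^+$ has rank at most one.

Later exact updates cannot increase the rank. The product stays at distance at least $c$ from $X$, so the loss stays at least $c-2$. On the other hand, $F^*\le\alpha\|X\|_{\mathrm{tr}}=c/2<c-2$.

## 5 Choosing between forms of the objective

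The induced problem can also be written in *constrained form*:

$$
\min\ L(DH)+\alpha\sum_i\|H_{i:}\|_r\quad\text{subject to}\quad\|D_{:i}\|_c\le1 .
$$

Its optimum is again $F^*$. Le and White compare the stationary points of the forms and recommend the summed one. The classical grid argument below, combined with Theorem 1, shows that the choice can change the required $k$ by a full exponential.

**Proposition 3 (Constrained form).** *Let $d\ge2$ and $0<\epsilon<1$. Let $\kappa$ be the ratio of the largest to the smallest value of $\|\cdot\|_c$ on the Euclidean unit sphere, and put $N=(10\kappa/\epsilon)^d$. Initialize $D$ with Gaussian columns normalized in $\|\cdot\|_c$. With probability at least $1-Ne^{-k/(16N)}$, one exact minimization over $H$ gives an objective of at most $F^*/(1-\epsilon)$.*

*Proof.* Normalization is $2\kappa$-Lipschitz from the Euclidean unit sphere to the unit sphere of $\|\cdot\|_c$. By Lemma 2, with the stated probability the columns of $D$ form an $\epsilon$-net of the latter sphere.

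By repeatedly approximating the remainder, any $u$ can be written as $\sum_ic_i(u)D_{:i}$ with $\sum_i|c_i(u)|\le\|u\|_c/(1-\epsilon)$. Let $W^*$ attain $F^*$, and set

$$
H_{i:}=\sum_{(u,v)\in W^*}c_i(u)\,v^\top .
$$

This reproduces the optimal product. Its penalty is at most $(1-\epsilon)^{-1}\sum_{w\in W^*}(\phi(u)+\psi(v))$. Since $L\ge0$, the claim follows. ∎

On the problem of Section 3.1, the constrained form comes within one percent of the optimum after one half-step, with $k=e^{O(n)}$. For large $n$, the summed form with the same $k$ stays a factor $K$ away forever, with high probability.

## 6 Related work

Induced regularizers were introduced to dictionary learning by Bach et al. (2008). Haeffele and Vidal (2017) proved that a local minimum with a zero atom is global, and Le and White (2016) studied full-rank stationary points. For Euclidean norms there are now sharp landscape results (Ouyang et al., 2025; McRae and Zhang, 2026). In particular, for smooth strongly convex losses, every second-order stationary point is global when $k=\min(d,T)$. These results do not determine which point a random start reaches under general norms.

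The closest work on the dynamics is the mean-field theory of Chizat and Bach (2018). We take from them the idea that homogeneity and a well-spread initialization let mass escape from suboptimal points. Their theorem concerns infinitely many particles in continuous time, and it assumes that the flow converges. The extension by Petit et al. (2026) retains that assumption.

Chizat and Bach observed that particle descent needed far fewer particles than a fixed grid in their experiments, and they asked for quantitative results. Chizat (2022) obtained singly exponential bounds for smooth nondegenerate problems, with suitably tuned step sizes for masses and positions. Glasgow and Bruna (2026) obtained polynomial bounds assuming a fast mean-field convergence rate. Theorem 1 shows that, in the worst case, plain proximal descent needs doubly exponentially many particles where a singly exponential grid suffices. We know of no earlier doubly exponential lower bound of this kind.

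Geometrically increasing escape times along a chain of saddles were constructed by Du et al. (2017), for a purpose-built nonconvex function on which gradient descent eventually succeeds. Our chain arises inside an induced convex problem, and the delay makes the failure permanent. Proposition 2 is an analogue, for finite steps and changing matrices, of the monotonicity of the nonlinear power method (Boyd, 1974).

Convergence of the proximal and inexact variants to stationary points, at a fixed inner dimension, is due to Attouch et al. (2010) and Bolte et al. (2014). Appendix B uses the method of comparing a descent path with a curve of least slope (Kurdyka, 1998; Bolte et al., 2010). Carathéodory's theorem makes the resulting bound independent of $k$.

## 7 Conclusion and Discussion

The conjecture of Le and White holds for the inexact algorithm, with failure probability exponentially small in $k$. The existence of a convex induced form does not, however, make the required $k$ practical. For semialgebraic problems and a prescribed accuracy, the worst case lies between doubly and triply exponential.

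The results have three limitations. First, we have not closed that gap. By Theorem 2, a polynomial bound on the path length would do so. Second, the hard problems use a nested group norm and trace measurements, and we do not know whether the elastic net with fully observed data is equally hard. Third, we treat norm regularizers and an initial variance proportional to $1/k$. Nonhomogeneous regularizers, and initializations whose total mass grows with $k$, are not covered.

## Appendix A. Properties of the random initialization

**Lemma 1.** *In the setting of Section 3, if $y\ge\log(36n)$, then $\Pr(\log(1+r_j)>y)\le e^{-(b-1)y/2}$.*

*Proof.* The ratio $r_j$ is scale invariant, so we may take standard Gaussian entries. Put $\nu=b-1$.

The vectors $(u^0_j+v^0_j)/2$ and $u^0_j-v^0_j$ are independent. The distance from the origin to the line through $u^0_j$ and $v^0_j$ is therefore distributed as $\chi_\nu/\sqrt2$. This distance is at most $\kappa_j$. Bounding each of the $\nu$ coordinates separately gives $\Pr(\kappa_j\le x)\le(\sqrt2x)^\nu$.

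The numerator of $r_j$ is independent of $\kappa_j$. Its $\nu$-th moment is at most

$$
(\mathbb E\chi_{2n}^{2\nu})^{1/2}\le(2n+2\nu)^{\nu/2}\le(4n)^{\nu/2}.
$$

Hence $\Pr(r_j>x)\le(\sqrt{8n}/x)^\nu$. Taking $x=e^y-1\ge e^y/2$ bounds the probability by $(6\sqrt n\,e^{-y})^\nu\le e^{-\nu y/2}$. ∎

**Lemma 2.** *Draw $k$ independent vectors from $N(0,\sigma^2I_p/k)$, with $p\ge2$. Let $0<\varepsilon\le1$ and $N=(5/\varepsilon)^p$. With probability at least $1-Ne^{-k/(16N)}$, for every unit vector $e$, the vectors whose directions lie within $\varepsilon$ of $e$ have total squared norm at least $\sigma^2/(4N)$.*

*Proof.* The unit sphere has an $\varepsilon/2$-net of size at most $N$. By symmetry, each cap of radius $\varepsilon/2$ has measure at least $1/N$.

A sampled vector has squared norm at least $\sigma^2/k$ with probability at least $1/2$, independently of its direction. By Chernoff's bound, a given cap contains the directions of at least $k/(4N)$ such vectors, except with probability $e^{-k/(16N)}$. A union bound over the net finishes the proof. ∎

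## Appendix B. Proof of a length bound independent of the inner dimension

**Lemma 3.** *Suppose Assumption 1 holds and $L,\phi,\psi$ are definable. There is a finite set $\mathcal J$, independent of $k$, that contains every stationary value of $F$ in $[F^*,F_0]$. Every run with $F(W_0)\le F_0$ has length at most $B^{O(1)}|\mathcal J|$. If the description sizes are at most $B$, then $|\mathcal J|\le\exp(B^{O(1)})$.*

*Proof.* **Reduction to one inner dimension.** Let $k_0=dT+2$. Take any $W$ and any $\Xi=(\xi_w)\in\partial F(W)$. Consider the vectors

$$
\big(uv^\top,\ \phi(u)+\psi(v),\ |\xi_w|^2\big)\in\mathbb R^{k_0},
$$

one for each atom. By Carathéodory's theorem for cones, their sum is a combination of at most $k_0$ of them, with coefficients $c_w\ge0$.

Let $W'$ consist of the corresponding atoms $\sqrt{c_w}\,w$, padded with zeros to inner dimension $k_0$. It has the same product and objective value as $W$. By homogeneity, the vectors $\sqrt{c_w}\,\xi_w$ form an element of $\partial F(W')$ of norm $|\Xi|$.

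For $y\in[F^*,F_0]$, let $s(y)$ be the minimum of $|\partial F|$ on the level set $\{F=y\}$ at inner dimension $k_0$. The minimum exists because this set is nonempty and compact, and $|\partial F|$ is lower semicontinuous. We have shown that, at every inner dimension,

$$
|\partial F|(W)\ge s(F(W))\qquad\text{whenever }F(W)\le F_0. \tag{12}
$$

**A curve of least slope.** Let $\Gamma(y)$ be the lexicographically least point attaining $s(y)$. Both $s$ and $\Gamma$ are definable. By the monotonicity theorem (van den Dries and Miller, 1996), there is a finite set $\mathcal J$, containing $F^*$ and $F_0$, such that $s$ and all coordinates of $\Gamma$ are $C^1$ and monotone between consecutive points of $\mathcal J$.

Let $y\notin\mathcal J$ and $\Xi\in\partial F(\Gamma(y))$. Since $F$ is the sum of a $C^1$ function and a convex function,

$$
h=F(\Gamma(y+h))-F(\Gamma(y))\ge h\langle\Xi,\Gamma'(y)\rangle+o(h)
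$$

for both signs of $h$. Thus $\langle\Xi,\Gamma'(y)\rangle=1$, and $s(y)|\Gamma'(y)|\ge1$.

In particular $s>0$ outside $\mathcal J$, so by (12) the stationary values in $[F^*,F_0]$ lie in $\mathcal J$. Each coordinate of $\Gamma$ varies by at most $2R$ on each piece, so

$$
\int_{F^*}^{F_0}\frac{dy}{s(y)}\le2Rk_0(d+T)|\mathcal J|. \tag{13}
$$

**Length of a run.** Put $y_t=F(W_t)$ and $I_t=\int_{y_{t+1}}^{y_t}dy/s(y)$. By (10), $y_{t+1}<y_t$ whenever $\Delta_t>0$. So at most $2|\mathcal J|$ nonzero steps have an interval $[y_{t+1},y_t]$ that meets $\mathcal J$. These steps, and the step $t=0$, each have length at most $2R$.

For any other nonzero step, $s$ is monotone on $[y_{t+1},y_t]$. By (10) and (12), it is at most $M(\Delta_{t-1}+\Delta_t)$ there. Hence

$$
\Delta_t^2\le2\eta(y_t-y_{t+1})\le2\eta M(\Delta_{t-1}+\Delta_t)I_t ,
$$

and therefore

$$
\Delta_t\le\tfrac14(\Delta_{t-1}+\Delta_t)+2\eta MI_t .
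$$

Summing over any finite initial segment and using (13) gives $\sum_t\Delta_t\le B^{O(1)}|\mathcal J|$.

**The semialgebraic case.** Membership in the subdifferential of a convex function is a universally quantified inequality. Minimality and lexicographic minimality are also universally quantified conditions. So the graphs of $s$ and of each coordinate of $\Gamma$ have first-order descriptions with $O(1)$ blocks of quantifiers. The number of variables, the number of polynomials and the degrees in these descriptions are all $B^{O(1)}$.

We use the following bound for quantifier elimination (Basu et al., 2006, Theorem 14.16). A formula with a bounded number of quantifier blocks, $\nu$ variables, and $p$ polynomials of degree at most $q\ge2$ is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $(pq)^{\nu^{O(1)}}$.

Each of our planar graphs therefore has a quantifier-free description of size $\exp(B^{O(1)})$. The graph lies in the zero set of the square-free part $P$ of the product of the nonzero polynomials in this description. Take a cylindrical decomposition of the plane adapted to these polynomials and to both partial derivatives of $P$. Its number of cells is polynomial in the size of the description, and the function is $C^1$ and monotone over each of its open intervals. There are $k_0(d+T)+1$ functions in all, so $|\mathcal J|\le\exp(B^{O(1)})$. ∎
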